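# Ensemble Binary Segmentation under a smooth drift: sharp limits of voting in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Binary Segmentation (EBS) runs Binary Segmentation (BS) on random sub-samples and keeps the locations that collect many votes. Its theory assumes a piecewise constant mean, and we ask how far this can be relaxed. We observe a fixed $C^2$ drift with non-vanishing derivative at $T$ points in independent Gaussian noise. Finitely many jumps, with sizes tending to zero, are added at fixed relative positions. For any CUSUM threshold $\pi_T=o(\sqrt T)$, BS returns a diverging number of false change-points. We prove that the largest vote share away from the jumps nevertheless tends to zero if and only if $\pi_T/\sqrt{\log T}\to\infty$. A threshold that achieves this and leaves every jump a non-vanishing share exists if and only if the jumps are of larger order than $(\log T/T)^{1/3}$. An example shows that the smallness of the jumps cannot be dropped: two equal jumps of any fixed positive size, on a linear drift, give a non-vanishing share to a diverging number of false locations.

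## 1 Introduction

High-frequency data change in two ways. The durations between trades vary gradually over the day, and they also shift abruptly when the market does. A segmentation method fits steps to both kinds of change, so its output does not say which steps are real.

The standard example is Binary Segmentation (BS; Vostrikova, 1981; Venkatraman, 1992), which splits a series recursively at the maximiser of a CUSUM statistic. Fryzlewicz (2014) combined it with random intervals, and Cho and Kirch (2021) survey the later variants. Korkas (2020) proposed Ensemble Binary Segmentation (EBS), in which a complete BS is run on each of $M$ random intervals and the runs vote on the locations, in the spirit of stability selection (Meinshausen and Bühlmann, 2010).

The consistency theorem stated by Korkas concerns a piecewise constant mean, and the voting threshold plays no part in it. Similarly, the voting scheme of Prabashwara et al. (2026) inherits its consistency from its members. In the application, however, Korkas also runs EBS on durations that still contain their intraday seasonality. There the individual runs are inconsistent, and everything depends on the vote.

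We are not aware of an earlier analysis of this situation. Jumps in a smooth regression function are usually found by local smoothing (Müller, 1992; Spokoiny, 1998). Boysen et al. (2009) and Li et al. (2019) study how well segmentation methods approximate means that are not step functions.

The closest results concern regression trees. A single least squares split of a smooth mean converges at the cube-root rate (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007), and Ishwaran (2015) studies the noiseless split. Scornet et al. (2015) compare noisy and noiseless trees up to a fixed depth, and Fryzlewicz (2026) analyses a look-ahead version of BS through a noiseless recursion that is assumed to be finite. The votes of EBS depend on about $\log T$ levels of recursion, and they must be controlled at all locations for one realisation of the noise.

In this work we obtain that control for a fixed smooth drift, finitely many small jumps and independent Gaussian noise. Away from stationary points of the drift, and with a large enough CUSUM threshold, voting removes the steps fitted to the drift and keeps the sufficiently large jumps (Theorems 1 and 2). The ensemble thus solves a problem that its members do not solve, without a bandwidth and without estimating the drift. We then show where this ends. The order $\sqrt{\log T}$ for the threshold and the order $(\log T/T)^{1/3}$ for the jumps cannot be improved (Theorem 3 and Corollary 2), and two jumps of fixed size can destroy the effect (Theorem 4).

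The reason behind the positive result is that BS nearly bisects a short interval, and bisection preserves the measure $ds\,de/(e-s)^2$ on intervals. The randomness of the first interval therefore survives at every depth. The difficulty is that the errors of successive splits accumulate. We bracket the noisy recursion between two recursions, each with independent errors, which avoids the loss of a logarithmic factor.

Section 2 gives the model. Section 3 recalls the algorithm and states the results, and Section 4 concludes. All proofs are in the supplementary material that follows.

## 2 Time-varying mean model

Korkas (2020) transforms durations into a series of the form signal plus noise. We start from that form and add a drift:

$$
y_t=f(t/T)+z_t,\qquad f(x)=m(x)+\sum_{i=1}^N\kappa_i\,\mathbb I(x>\eta_i/T),\qquad 1\le t\le T .
$$

We use the following conditions.

**(A1)** $m\in C^2[0,1]$ is fixed, and $m'$ has finitely many zeros.

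**(A2)** $N\ge0$ is fixed, and $\eta_i=\lfloor\tau_iT\rfloor$ for fixed $0<\tau_1<\dots<\tau_N<1$ with $m'(\tau_i)\ne0$.

**(A3)** The jumps $\kappa_i=\kappa_i(T)$ are non-zero, of either sign, and tend to zero.

**(A4)** The $z_t$ are independent standard normal variables.

Condition (A1) allows a U-shaped drift. Throughout, $\mathcal K$ denotes a compact subset of $[0,1]$ on which $m'$ does not vanish.

## 3 The segmentation algorithm

### 3.1 The Binary Segmentation algorithm

For $s\le b<e$ let

$$
\mathbb Y^b_{s,e}=\sqrt{\frac{(b-s+1)(e-b)}{e-s+1}}\left(\frac1{b-s+1}\sum_{t=s}^by_t-\frac1{e-b}\sum_{t=b+1}^ey_t\right).
$$

If $\max_b|\mathbb Y^b_{s,e}|>\pi_T$, BS records the leftmost maximiser $b$ and continues on $[s,b]$ and $[b+1,e]$. Otherwise it stops on $[s,e]$. We always assume:

**(B1)** The threshold $\pi_T>0$ is deterministic and $\pi_T=o(\sqrt T)$.

Two scales govern the results:

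$$
r_T=(\log T/T)^{1/3},\qquad \rho_T=(\pi_T^2/T)^{1/3}.
$$

By (1) below, the drift forces BS to split intervals longer than a multiple of $T\max(r_T,\rho_T)$. A run on a fixed fraction of the sample therefore returns a diverging number of false change-points.

### 3.2 The Ensemble Binary Segmentation algorithm

A *run* draws two independent uniform points from $\{1,\dots,T\}$ and applies BS between them. EBS makes $M$ independent runs and elects the locations returned by at least $\pi_{thr}M$ of them. Define the *vote share*

$$
v(b)=\mathbb P(\text{a run returns }b\mid y_1,\dots,y_T).
$$

If $M/\log T\to\infty$, Hoeffding's inequality and a union bound show that the observed proportions of votes differ from $v(b)$ by $o_p(1)$, uniformly in $b$. It is therefore enough to study $v$.

### 3.3 Theoretical properties of EBS

The first theorem says that the runs disagree about the steps they fit to the drift.

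**Theorem 1.** *Assume (A1)–(A4) and (B1). For every $\mathcal K$ and $\varepsilon>0$ there is a constant $A$ with the following property. If $\pi_T\ge A\sqrt{\log T}$, then with probability tending to one $v(b)\le\varepsilon$ for all $b$ such that $b/T\in\mathcal K$ and*

$$
\max(\rho_T,\ |b-\eta_i|/T)\ge A|\kappa_i|\qquad\text{for all } i.
$$

The constant may depend on $m$ and the $\tau_i$. Note that a jump smaller than $\rho_T/A$ is treated as part of the drift. The second theorem says that the runs agree about larger jumps.

**Theorem 2.** *Assume (A1)–(A4) and (B1), and let $|\kappa_i|/\max(r_T,\rho_T)\to\infty$. For every $\varepsilon>0$ there is a random set $\mathcal S_i$ of $O_p(1)$ locations, all within $O_p(\kappa_i^{-2})$ of $\eta_i$, such that with probability tending to one*

$$
\sum_{b\in\mathcal S_i}v(b)\ge2\tau_i(1-\tau_i)-\varepsilon .
$$

Here $2\tau_i(1-\tau_i)$ is the limiting share of runs that cover the jump.

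For dependent noise, the false votes can still be controlled at the price of a larger threshold. The condition below is the partial sum bound that Korkas (2020, Proposition 1) states for transformed durations.

**Proposition 1.** *Assume (A1)–(A3), (B1) and $\max_{s\le e}|\sum_{t=s}^ez_t|/\sqrt{e-s+1}=O_p(\sqrt{\log T})$. If $\pi_T/\log^2T\to\infty$ and $\mathcal K$ contains no $\tau_i$, then $\max_{b/T\in\mathcal K}v(b)\to0$ in probability.*

### 3.4 Post-processing

Korkas processes the elected locations in decreasing order of votes, and deletes those within $\lceil\Delta T\rceil$ of a location already kept. We fix $\Delta>0$ smaller than every gap $\tau_{i+1}-\tau_i$ and write $\hat\eta_1<\dots<\hat\eta_{\hat N}$ for the output.

**Corollary 1.** *Assume (A1)–(A4) and (B1), and let $m'$ have no zeros. Suppose that $\pi_T/\sqrt{\log T}\to\infty$, that $M/\log T\to\infty$, and that $|\kappa_i|/\rho_T\to\infty$ for all $i$. For every $\varepsilon>0$ and every sufficiently small fixed $\pi_{thr}>0$ there is a constant $C$ such that*

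$$
\liminf_{T\to\infty}\mathbb P\big(\hat N=N,\ |\hat\eta_i-\eta_i|\le C|\kappa_i|T\text{ for all }i\big)\ge1-\varepsilon .
$$

The location error is $o(T)$ by (A3). We do not claim that this bound on it is sharp.

### 3.5 Choice of threshold and limits of the method

The threshold used by Korkas is a multiple of $\sqrt{\log T}$. By Theorem 1, every $\pi_{thr}>0$ is protected by some multiple. The next result shows that no multiple protects every $\pi_{thr}$.

**Theorem 3.** *Assume (A1)–(A4), and let $\pi_T\le A\sqrt{\log T}$ for some constant $A$. For every open interval $\mathcal J\subset(0,1)$ there is $v_0>0$ such that, with probability tending to one, at least $T^{1/4}$ locations $b$ with $b/T\in\mathcal J$ have $v(b)\ge v_0$.*

Consider the following two properties, each required for every small $\delta>0$.

**(V1)** The largest share at distance at least $\delta T$ from all jumps tends to zero in probability.

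**(V2)** For each $i$, the largest share within $\delta T$ of $\eta_i$ is bounded away from zero in probability.

**Corollary 2.** *Assume (A1)–(A4), let $m'$ have no zeros, and consider thresholds satisfying (B1).*

*(i) Property (V1) holds if and only if $\pi_T/\sqrt{\log T}\to\infty$.*

*(ii) For $N\ge1$, some threshold gives both (V1) and (V2) if and only if $\min_i|\kappa_i|/(\log T/T)^{1/3}\to\infty$.*

This is a limit of EBS, not of all methods: it applies even when the drift is linear.

One might expect (A3) to be a technical convenience, since large jumps are easier to find. The following example shows that it cannot be dropped.

**Theorem 4.** *Assume (A4) and (B1). Let $m(x)=x$, $N=2$, $\tau_1=1/2$, $\tau_2=5/8$ and $\kappa_1=\kappa_2=\kappa$, for any fixed $\kappa>0$. There are $c>0$ and random variables $v_T>0$ with $1/v_T=O_p(1)$ such that, with probability tending to one, at least $c/\max(r_T,\rho_T)$ locations $b$ with $b/T\in[17/32,19/32]$ have $v(b)\ge v_T$.*

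Many runs split at both jumps. They then hold the same interval and fit the same steps inside it.

## 4 Conclusion

For a smooth drift with non-vanishing derivative in Gaussian noise, suitably tuned votes single out jumps in the range $(\log T/T)^{1/3}\ll|\kappa_i|\ll1$. Neither end of this range can be removed in general. The results are asymptotic and concern a fixed drift. We have not treated the neighbourhood of a stationary point, and we do not know whether $\log^2T$ in Proposition 1 can be reduced to $\sqrt{\log T}$ for duration models.

## Supplementary material: proofs

### S.1 Notation and basic facts

We write $r=r_T$ and $\rho=\rho_T$, and divide time by $T$. The *grid* is $T^{-1}\mathbb Z$. We view $y$ and $z$ as step functions and put $Z(x)=\int_0^xz$. The noise is extended to all integers, and $m$ to a $C^2$ function near $[0,1]$. The positive constants $c,C$ may change from line to line.

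A *node* is an interval $(s,e]$, of length $\ell=e-s$. We identify it with the point $(s,e)$ of the plane, with the maximum norm and the coordinatewise order. The area of a set $E$ of nodes is $|E|$. For a function $g$, let $\bar g(s,e)$ be its average and put

$$
w(b)=\sqrt{(b-s)(e-b)/\ell},\qquad
\mathcal C_g(b)=w(b)\{\bar g(b,e)-\bar g(s,b)\}=-\frac1{w(b)}\int_s^b\{g-\bar g(s,e)\}.
$$

A *$g$-cut* is a maximiser of $|\mathcal C_g|$, taken over the grid when $g=y$. BS splits a node exactly when $\max|\mathcal C_y|>\rho^{3/2}$.

The *tree* of a run consists of the nodes obtained when the threshold is ignored. Its root is within $1/T$ of a uniform point of the triangle $0\le s<e\le1$. The *share* of a set of runs is its probability given the data.

By a union bound, the event

$$
\mathcal A=\{|Z(b)-Z(a)|\le3r^{3/2}|b-a|^{1/2}\text{ for all grid points }a,b\in[0,1]\}
$$

has probability tending to one. Let $k$ be the total absolute size of the jumps inside a node. On $\mathcal A$,

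$$
|\mathcal C_m|\le C\ell w,\qquad|\mathcal C_y-\mathcal C_m|\le C(k\ell^{1/2}+r^{3/2}),\qquad
\max|\mathcal C_m|\ge c\ell^{3/2}\ \text{ if the node meets }\mathcal K. \tag{1}
$$

The last bound follows from Taylor's formula for short nodes. For longer nodes it follows from compactness, because $m$ is constant on no interval. Compactness also shows that, for each $\bar\ell>0$, the $m$-cuts of nodes longer than $\bar\ell$ stay a fixed distance from the endpoints. Repeated cutting therefore reaches length $\bar\ell$ in boundedly many steps.

Put $G_g(s,b,e)=2g(b)-\bar g(s,b)-\bar g(b,e)$. Then $\partial_b\mathcal C_g^2=-\{\bar g(b,e)-\bar g(s,b)\}G_g$. Hence a noiseless cut at a continuity point solves the familiar split equation $G_g=0$. Moreover,

$$
\begin{gathered}
\partial_sG_g=-\frac{\bar g(s,b)-g(s)}{b-s},\qquad\partial_eG_g=-\frac{g(e)-\bar g(b,e)}{e-b},\\
\partial_bG_g=2g'(b)-\frac{g(b)-\bar g(s,b)}{b-s}-\frac{\bar g(b,e)-g(b)}{e-b}.
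\end{gathered}\tag{2}
$$

The *height* of a cut $b$ is $\theta=\{\bar g(s,b)+\bar g(b,e)\}/2$. The cut is *upward* if $\bar g(s,b)<\bar g(b,e)$, and *downward* otherwise. A cut gives the best two-piece least squares fit. Moving it to $t$ while keeping the two fitted values changes the loss by $2\{\bar g(b,e)-\bar g(s,b)\}\int_b^t(g-\theta)$. Therefore

$$
\text{an upward cut minimises, and a downward cut maximises, }\ t\mapsto\int_s^t(g-\theta)\ \text{ over the node.} \tag{3}
$$

The first lemma bounds the number of cuts that a jump can attract.

**Lemma 1.** *Observe a mean $g$ in the noise (A4) on $[a-H,a+H]$, where $a$ is a grid point. Suppose that $g$ has an upward jump $\kappa=O(1)$ at $a$ and a bounded Lipschitz constant on each side. Suppose also that $T\kappa^3\to\infty$ and $TH\kappa^2\to\infty$. Fix $\delta>0$, and call $\theta$ admissible if $g\le\theta-\delta\kappa$ on the left half and $g\ge\theta+\delta\kappa$ on the right half. Let $\mathcal S$ be the set of grid points that minimise $\int_{a}^t(y-\theta)$ on the interval for some admissible $\theta$. Then $\mathcal S$ has $O_p(1)$ elements, all within $O_p(\kappa^{-2})$ grid steps of $a$.*

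*Proof.* By symmetry we consider the right half. Let $S_j$ be the sum of the first $j$ noise terms after $a$. A minimiser $j$ steps from $a$ has $S_j\le-\delta\kappa j$. Put $n=\lceil R\kappa^{-2}\rceil$. The maximal inequality for the martingale $\exp(-\delta\kappa S_j-\delta^2\kappa^2j/2)$ shows that this happens for some $j>n$ with probability at most $e^{-\delta^2R/2}$.

Every other minimiser is a vertex of the greatest convex minorant of the first $n$ partial sums of $y-g(a+)$, with a supporting slope in $[-\kappa,0]$. The number of such vertices is at most one plus the number of faces with slope in $[-\kappa,0]$. The squared means of these $n$ observations add up to $O(n^3/T^2)=o(1)$. We may thus replace them by pure noise, at a cost $o(1)$ in total variation.

For a random walk of length $n$ with continuous steps, the expected number of faces of length $j\le n$ with slope in a set $U$ is $j^{-1}\mathbb P(S_j/j\in U)$ (Spitzer, 1956; Abramson and Pitman, 2011). Here the total is at most $\sum_{j\le n}\kappa j^{-1/2}\le2\kappa\sqrt n=O(\sqrt R)$. Take $R$ large and apply Markov's inequality. ∎

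### S.2 Long nodes

**Lemma 2.** *Let $\varepsilon,\bar\ell>0$. There are a constant $C_0$, a set $\Omega$ of roots of probability at least $1-\varepsilon$ and, for large $T$, at most $C_0$ deterministic maps $\Psi$, defined on subsets of $\Omega$, with the following properties.*

*(a) The values of $\Psi$ are nodes with length in $[1/C_0,\bar\ell]$, and $\Psi^{-1}(E)$ has probability at most $C_0|E|$ for every Borel set $E$.*

*(b) On $\mathcal A$, for every root in $\Omega$, each maximal node of length at most $\bar\ell$ in the tree is within $C_0r$ of the value of some $\Psi$ at that root.*

*Proof.* Write $G=G_m$. By (A1) and Rolle's theorem, a primitive of $m$ agrees with any affine function at only finitely many points. So for fixed $e$, only finitely many $b$ satisfy $\partial_eG=0$. For each of them, only finitely many $s$ satisfy $G=0$. By Fubini's theorem, the nodes having a solution of $G=\partial_eG=0$ form a null set. The same holds for $\partial_sG$.

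Near any other solution of $G=0$, the parent $(s,e)$ is a $C^1$ function of the child $(s,b)$, and also of the child $(b,e)$. Hence the parents of a null set of nodes form a null set. By Sard's theorem, the nodes having a solution of $G=\partial_bG=0$ also form a null set.

Starting from a root, cut repeatedly at any $m$-cut and keep either child, until the length is at most $\bar\ell$. Call the result a *chain*. By induction on the bounded number of steps, almost every root has the following properties along all its chains:

- the three partial derivatives of $G$ are non-zero at every cut;
- no endpoint equals any $\tau_i$;
- no length equals $\bar\ell$.

Such a root has isolated cuts, and so finitely many chains. Fix one such root.

Near each triple $(s,b,e)$ of its chains, $G_f\to G$ in $C^1$ by (A3). The implicit function theorem gives a solution $b_T(s,e)$ of $G_f=0$ on a fixed neighbourhood. It converges in $C^1$, its partial derivatives are bounded away from zero, and $\partial_b^2|\mathcal C_f|\le-c$ nearby. Composing along a chain gives a map $\Psi$. On a small ball about the root, $\Psi$ is injective and its Jacobian is bounded away from zero. This gives (a).

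On $\mathcal A$, $\mathcal C_y\to\mathcal C_m$ uniformly. If the ball is small and $T$ is large, every branch of the tree therefore stays near one of the chains. At each step, the distance $d$ between the $y$-cut and the grid point nearest to $b_T$ satisfies $cd^2\le Cr^{3/2}d^{1/2}+C/T$. Hence $d\le Cr$, and (b) follows because the number of steps is bounded.

Finally, cover a compact set $\Omega$ of such roots by finitely many of these balls. ∎

### S.3 One cut of a short node

Fix $x\in\mathcal K$. After a change of sign we may assume $\lambda=m'(x)>0$. Let $\eta$ be the rescaled jump location nearest to $x$. We consider nodes that contain $x$ and no jump other than possibly $\eta$. Let $k\ge0$ be an upper bound on the absolute size of the jump inside the node, and put

$$
\gamma=\ell+(r+k)/\ell .
$$

Statements about $y$ refer to grid nodes and to the event $\mathcal A$. All constants are uniform in $x$.

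**Lemma 3.** *There are constants $C_1,C_2$ such that the following holds when $\gamma$ is small enough. Put $\zeta=C_2r\sqrt\gamma$.*

*(a) The $m$-cut $B_0$ is unique and lies within $C\ell\sqrt\gamma$ of the midpoint. All $f$-cuts and $y$-cuts lie within $C_1(k+r)$ of $B_0$.*

*(b) Call the node regular if $k=0$ or $|\eta-B_0|>3C_1(k+r)$. A regular node has a unique $f$-cut $B$. As functions of either endpoint with the other fixed, $B_0$ and $B$ are injective and locally Lipschitz, with derivative $\frac12+O(\gamma)$.*

*(c) The $y$-cut $\hat b$ of a regular node satisfies $|\hat b-B|\le C_1r$. If $b'$ is the grid point nearest to $B$ and $d=|\hat b-b'|$, then*

$$
cd^2\le Cr\sqrt\gamma\,d+|Z(\hat b)-Z(b')|. \tag{4}
$$

*(d) For a grid point $a$, let $\Phi(a)$ be the leftmost minimiser of $Z(b)+\frac\lambda4(b-a)^2$ over grid points with $|b-a|\le C_1r$. Then $\Phi$ is non-decreasing for every noise sequence. For a regular node and grid points $a^-\le B-\zeta$ and $a^+\ge B+\zeta$,*

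$$
\Phi(a^-)\le\hat b\le\Phi(a^+).
$$

The map $\Phi$ is a discrete, truncated version of the argmin process of Groeneboom (1989).

*Proof.* For $g=m,f,y$ we have $\mathcal C_g=\frac12\lambda\ell w+O(\gamma\ell^{3/2})$. So the cuts are upward, and the maximum is $\mathcal C_g^*=\frac14\lambda\ell^{3/2}\{1+O(\gamma)\}$. The cuts also lie well inside an interval $U$ of length $C\ell\sqrt\gamma$ about the midpoint.

The $g$-cuts are the zeros, and hence the minimisers, of the non-negative function

$$
q_g(b)=\int_s^b\{g-\bar g(s,e)\}+\mathcal C_g^*\,w(b),
$$

restricted to the grid when $g=y$. On $U$ we have $w'=O(\ell^{-1/2})$ and $w''=-2\ell^{-3/2}\{1+O(\gamma)\}$. Write $q_y=Z+q$. On $U$, away from the jump,

$$
q_m''=\tfrac\lambda2+O(\gamma),\qquad q_f''=\tfrac\lambda2+O(\gamma),\qquad q_f'=q_m'+O(k),\qquad q'=q_f'+O(r\sqrt\gamma). \tag{5}
$$

The last estimate uses $|\bar z(s,e)|\le3r^{3/2}\ell^{-1/2}$ and $|\mathcal C^*_y-\mathcal C_f^*|\le Cr^{3/2}$. Discretisation adds only $O(1/T)$.

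(a) The cut $B_0$ is unique by strict convexity. Compare $q_y$ at $\hat b$ and at the grid point nearest to $B_0$. Their distance $d$ satisfies $cd^2\le C(k+r)d+3r^{3/2}d^{1/2}$, so $d\le C(k+r)$. The same argument without noise applies to $f$.

(b) For a regular node, $q_f$ is smooth and strictly convex within $3C_1(k+r)$ of $B_0$. So $B$ is unique, depends continuously on the node, and solves $G_f=0$. For $b\neq\eta$ in the middle half of the node, (2) shows that $\partial_sG_f$ and $\partial_eG_f$ equal $-\lambda/2+O(\gamma)$, while $\partial_bG_f=\lambda+O(\gamma)$. This gives the derivatives of $B$. Since $G_f$ is continuous and strictly decreasing in each endpoint, it also gives injectivity. The argument for $B_0$ is the same.

(c) Within $3C_1(k+r)$ of $B_0$, (5) gives

$$
q'(b)=\{\tfrac\lambda2+O(\gamma)\}(b-B)+O(r\sqrt\gamma). \tag{6}
$$

Now $q_y(\hat b)\le q_y(b')$ yields (4), and on $\mathcal A$ this gives $d\le Cr$. These constants do not depend on $C_1$, so one choice of $C_1$ serves for both (a) and (c).

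(d) Suppose $a<a'$ and $\Phi(a)>\Phi(a')$. Both points then lie in both windows. Adding the two optimality inequalities gives $(a'-a)\{\Phi(a)-\Phi(a')\}\le0$, a contradiction.

By (6), a large $C_2$ ensures that $q'(b)>\frac\lambda2(b-a^+)$ whenever $|b-B|\le C_1r$. Suppose $\Phi(a^+)<\hat b$. Both points then lie within $C_1r$ of $B$ and within $C_1r$ of $a^+$. The increment of $Z+q$ from $\Phi(a^+)$ to $\hat b$ strictly exceeds that of $Z+\frac\lambda4(\cdot-a^+)^2$, which is non-negative. This contradicts the minimality of $\hat b$. The lower bound is symmetric. ∎

### S.4 The whole recursion

**Proposition 2.** *Assume (A1)–(A4), and fix $\mathcal K$ and $\varepsilon>0$. There are $\sigma>0$ and $C_3$ with the following property. Let $\ell_*\to0$ be deterministic, with $r\le\sigma\ell_*$. Call a grid point $x\in\mathcal K$ a target if*

$$
|\kappa_i|\le\sigma\max(\ell_*,|x-\eta_i/T|)\qquad\text{for all }i.
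$$

*For each target let $E_x$ be a deterministic set of nodes, and let $E_x^+$ be its closed $C_3r$-neighbourhood. With probability tending to one, the following holds for all targets. Apart from a share $\varepsilon+C_3|E_x^+|/\ell_*^2$, every run whose root has $x$ in its interior has a node in its tree that*

- *has $x$ in its interior,*
- *has length in $[\ell_*/8,2\ell_*]$, and*
- *does not belong to $E_x$.*

*Proof.* Apply Lemma 2 with $\varepsilon/2$ and with a small $\bar\ell$ that depends only on $m$, $\mathcal K$ and the $\tau_i$. Call a node $I$ with length in $[1/C_0,\bar\ell]$ a *start*. It *fails* if some grid node within $C_0r$ of $I$ has $x$ in its closure but has no descendant with the three properties. By Lemma 2 it suffices to show that the failing starts have area at most $\varepsilon/(2C_0^2)+C|E_x^+|/\ell_*^2$.

Put

$$
D=r\log^2T,\qquad L=r\log^7T .
$$

We discard the starts with an endpoint within $4D$ of $x$, which have area $o(1)$. Of the rest, only those containing $x$ can fail. After splitting them into boundedly many classes, we may assume that their lengths lie in $[\ell_0/2,\ell_0]$ for some $\ell_0\le\bar\ell$.

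Let $\ell_i=2^{-i}\ell_0$. Let $n$ be the first level with $\ell_n\le\ell_*$, and $n_1\le n$ the first level with $\ell_{n_1}\le\max(L,\ell_*)$. Let $\mathcal N_i$ be the set of nodes that contain $x$ and have length in $[\ell_i/4,2\ell_i]$.

On $\mathcal N_i$ we use Lemma 3 with $k=k_i$. Here $k_i$ is the absolute size of the jump at $\eta$ if $|x-\eta|\le2\ell_i$, and $k_i=0$ otherwise or if $N=0$. Let $\gamma_i$ and $\zeta_i$ be the largest values of $\gamma$ and $\zeta$ on $\mathcal N_i$. Since $x$ is a target, summing geometric series gives

$$
\sum_{i\le n}k_i/\ell_i\le C\sigma,\qquad\sum_{i\le n}\sqrt{\gamma_i}\le C\big(\sqrt{\bar\ell}+\sqrt\sigma\big). \tag{7}
$$

Both sums can be made as small as we wish.

**Step 1: an area bound.** Fix numbers $d_i$ with $|d_i|\le2C_1r$. The *$d$-orbit* of $I_0$ is defined as long as its nodes are regular: cut $I_i$ at $B(I_i)+d_i$, and let $I_{i+1}$ be the child containing $x$. The *exact orbit* has $d=0$. By Lemma 3(a) and (7), the length of $I_i$ lies in $[\ell_i/3,3\ell_i/2]$.

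Each step has two branches. By Lemma 3(b), each branch is injective and has Jacobian at least $\frac12-C\gamma_i$. Taking preimages thus multiplies area by at most $4(1+C\gamma_i)$. By (7), for Borel sets $E$,

$$
|\{I_0:I_i\in E\}|\le C4^i|E|\le C|E|/\ell_i^2 . \tag{8}
$$

For any point $p$ and any $u>0$, the nodes of $\mathcal N_i$ with $|B-p|\le u$ have area at most $Cu\ell_i$. Hence

$$
|\{I_0:|B(I_i)-p|\le u\}|\le Cu/\ell_i , \tag{9}
$$

and likewise for $B_0$.

For $r\le u\le\ell_i/24$, call an orbit *$u$-safe at level $i$* if both of the following hold:

- $k_i=0$, or $|B_0(I_i)-\eta|>3C_1(k_i+r)+4u$;
- $|B(I_i)-x|>4u$.

By (9), the starts that first become unsafe at level $i$ have area at most $C(k_i+u)/\ell_i$.

Suppose that $I_i$ is $u$-safe and that its endpoints are more than $u$ from $x$. Then all nodes within $u$ of $I_i$ are regular members of $\mathcal N_i$. On this box $B$ is increasing in both endpoints and $(1+C\gamma_i)$-Lipschitz.

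**Step 2: bracketing at the levels $i<n_1$.** We discard the starts whose exact orbit is not $D$-safe at all these levels. Their area is at most $C\sigma+CD/L$. Fix a remaining start $I$, with exact orbit $(I_i)$.

Write $\xi(a)=\Phi(a)-a$. Its law does not depend on $a$, and $|\xi|\le C_1r$. Put $I_0^\pm=I\pm C_0r(1,1)$. Given $I_i^\pm$, obtain $a_i^+$ by rounding $B(I_i^+)+\zeta_i$ up to the grid, and $a_i^-$ by rounding $B(I_i^-)-\zeta_i$ down. Cut $I_i^\pm$ at

$$
b_i^\pm=B(I_i^\pm)\pm2\zeta_i+\xi(a_i^\pm),
$$

and keep the child containing $x$. Since $1/T\le\zeta_i\le C_1r/2$, these sequences are $d$-orbits with random $d$. Also $b_i^-\le\Phi(a_i^-)$ and $b_i^+\ge\Phi(a_i^+)$.

By the Lipschitz bound, $I_i^\pm$ stays within $O(r\log T)=o(D)$ of $I_i$. Both sequences therefore keep the same side as the exact orbit at every step. Because $B$ and $\Phi$ are monotone, $I_i^-\le I_i^+$ for every noise sequence.

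Let $\hat I_0$ be any grid node within $C_0r$ of $I$, and let $\hat I_i$ be its successive descendants containing $x$. On $\mathcal A$, Lemma 3(d) and induction give

$$
I_i^-\le\hat I_i\le I_i^+\qquad(i\le n_1). \tag{10}
$$

Step $i$ uses only the noise within $D$ of $B(I_i)$. These windows are deterministic. They are disjoint, because the exact cuts are at least $cL$ apart, and $a_i^\pm$ depends only on the earlier windows. Hence, given the earlier windows, $\xi(a_i^+)$ and $\xi(a_i^-)$ each have the law of $\xi(0)$. This has two consequences.

First, the $\xi$ terms cancel in expectation:

$$
\mathbb E(b_i^+-b_i^-)=\mathbb E\{B(I_i^+)-B(I_i^-)\}+4\zeta_i .
$$

Let $g_i$ be the larger of the two expected gaps between corresponding endpoints of $I_i^-$ and $I_i^+$. The side kept is deterministic, so Lemma 3(b) gives $g_{i+1}\le(1+C\gamma_i)g_i+4\zeta_i$. By (7), $g_{n_1}\le Cr$. Markov's inequality shows that the starts with

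$$
\|I_{n_1}^+-I_{n_1}^-\|>Rr \tag{11}
$$

have expected area at most $C/R$.

Second, the displacements $2\zeta_i+\xi(a_i^+)$ have a joint law that does not depend on $I$. Let $J_i$, for $n_1\le i\le n$, be the exact orbit started at level $n_1$ from $J_{n_1}=I_{n_1}^+$. By Fubini's theorem, (8) and (9) hold for $J_i$ with area replaced by expected area.

**Step 3: concentration.** Fix a Borel condition on the pair $(I^-_{n_1},I_{n_1}^+)$, and let $X$ be the area of the remaining starts that satisfy it. Divide the noise into consecutive blocks of length about $D$.

Changing block $j$ changes $X$ by at most $c_j$, the area of the starts that have a window meeting the block. By (9), $c_j\le CD/L$. The windows of each start meet $O(\log T)$ blocks, so $\sum c_j\le C\log T$. Hence $\sum c_j^2\le C\log^{-4}T$.

The inequality of McDiarmid (1989) states that $\mathbb P(X>\mathbb EX+t)\le\exp(-2t^2/\sum c_j^2)$. It gives

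$$
X\le\mathbb EX+1/\log T \tag{12}
$$

outside an event of probability $\exp(-c\log^2T)$. We may therefore assume (12) for polynomially many conditions at once. We do so, for all targets, all levels $n_1\le i<n$ and all grid points $p\in[0,1]$, with the following conditions:

- condition (11);
- the condition that $J_i$ is not $R'r$-safe;
- the condition $|B(J_i)-p|\le6R'r$;
- the condition $J_n\in E_x^+$.

The constants $R$, $R'$ and $C_3$ are chosen below.

**Step 4: the levels $n_1\le i<n$.** Put $j=j(i)=\lfloor\log_2(\ell_i/r)\rfloor$. Then $\log_2(1/\sigma)-1\le j\le7\log_2\log T$.

For each such $j$, divide the grid into intervals of length $\delta_j=r/j^2$, rounded up. Call one of them *$j$-bad* if $Z$ oscillates on it by more than $\delta_j^2$. For fixed $j$ these events are independent, and each has probability at most $4\exp(-T\delta_j^3/8)\le4T^{-1/(8j^6)}$.

At most $\log^8T$ of the intervals lie within $3L$ of $x$. The probability that $24j^6$ of them are bad is therefore at most

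$$
\big(4T^{-1/(8j^6)}\log^8T\big)^{24j^6}=T^{-3+o(1)} .
$$

We may assume that this happens for no $x$ and no $j$.

Now discard the starts that satisfy (11). Discard also those for which, at one of these levels, $J_i$ is not $R'r$-safe or $B(J_i)$ is within $4R'r$ of a $j$-bad interval. By (7), (9) and (12), the total area discarded so far is at most

$$
C\Big(\sigma+\frac1R+R'\sum_{j\ge\log_2(1/\sigma)-1}j^62^{-j}\Big)+o(1). \tag{13}
$$

Here we used only $O((\log\log T)^7)$ instances of (12), so their errors add up to $o(1)$.

For a remaining start put $u_i=\|\hat I_i-J_i\|$. By (10) and the failure of (11), $u_{n_1}\le Rr$. Suppose that $u_i\le R'r$, where $R'\ge C_1+1$. Then $\hat I_i$ is regular, and no $j$-bad interval lies within $2C_1r$ of $B(\hat I_i)$. In (4), the noise term is therefore at most $(d/\delta_j+2)\delta_j^2$. This gives $d\le C(\delta_j+\zeta_i)$, and so

$$
u_{i+1}\le(1+C\gamma_i)u_i+C(r/j^2+\zeta_i).
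$$

Safety ensures that the two cuts fall on the same side of $x$. Distinct levels have distinct $j$, so the added terms sum to at most $Cr$. With $R'=2(R+C)$ and $R$ large, induction gives $u_i\le R'r$ for all $i\le n$.

Thus $\hat I_n$ has $x$ in its interior and has length in $[\ell_*/8,2\ell_*]$. Take $C_3\ge R'$. If $\hat I_n\in E_x$, then $J_n\in E_x^+$. By (8) and (12), this concerns starts of area at most $C|E_x^+|/\ell_*^2+o(1)$.

The constant in (13) does not depend on $R$ or $\sigma$. Choose first $R$ large, then $\sigma$ small, and finally $C_3$ large. ∎

### S.5 Proofs of the positive results

**Proof of Theorem 1.** Take $\ell_*=c_*\rho$ with a small constant $c_*\le1/2$, and take $E_x=\emptyset$. If $A$ is large, then $r\le\sigma\ell_*$ and every $x=b/T$ in the theorem is a target. By Proposition 2, apart from a share $\varepsilon$, every run that could return $b$ has in its tree a node of length at most $2c_*\rho$ with $x$ in its interior.

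A jump inside this node is within $\rho$ of $x$, so its size is at most $\rho/A$. By (1), the node has $\max|\mathcal C_y|\le C(c_*^{3/2}+1/A)\rho^{3/2}\le\rho^{3/2}$. It is not split, and so the run does not return $b$. ∎

**Proof of Proposition 1.** Replacing 3 by a large constant makes $\mathbb P(\mathcal A)$ as close to one as we wish. Lemma 2, Lemma 3(a)–(c) and Step 1 use nothing else about the noise. For small $\bar\ell$, all $k_i$ vanish.

Take $\ell_*=c_*\rho$ and $u=Cr\log T$. Consider a start whose endpoints are more than $4u$ from $x$ and whose exact orbit is $u$-safe at all levels $i<n$. By Lemma 3(b) and (c), the actual nodes stay within $u$ of this orbit, so they keep $x$ in their interior. The other starts that can fail have area $O(u/\ell_*)$. This tends to zero because $\pi_T/\log^2T\to\infty$. Finish as in Theorem 1. ∎

**Proof of Theorem 2.** Drop the index $i$, and assume $\lambda=m'(\tau)>0$. Passing to subsequences, we may assume that $\kappa$ has a constant sign $\varsigma$. Centre time at $x=\eta/T$ and measure it in units of $|\kappa|/\lambda$. Then $(f-f(x))/|\kappa|$ converges locally uniformly to

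$$
F(u)=u+\varsigma\,\mathbb I(u>0).
$$

On $\mathcal A$ the rescaled statistics $\mathcal C_y$ converge to $\mathcal C_F$, uniformly over bounded nodes, because $r/|\kappa|\to0$. The rescaled threshold tends to zero.

*The limiting recursion.* Start from a node $(-p,q]$ with $p,q>0$ and $\ell=p+q$. Cut at any $F$-cut and keep the child containing $0$, stopping when the cut is at $0$. For a cut $b>0$ the child has length $t=b+p$, and $G_F=0$ reads

$$
\ell=2t+2\varsigma p/t . \tag{14}
$$

The case $b<0$ is symmetric. In particular, each node has finitely many cuts.

By (14), a cut on the right forces $p\le t\ell/2\le\ell^2/2$. The child then extends at least $t(1-\ell/2)$ to the right of $0$. A cut on the left in this child would require that length to be at most $t^2/2$, which is impossible if $\ell\le1$.

In an infinite chain the lengths would tend to zero, because $F$ is constant on no interval. All late cuts would then be on one side, say the right. So $p$ would be eventually constant, contradicting $p\le\ell^2/2$. Hence every chain ends with a cut at $0$, and each node has finitely many chains by König's lemma.

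By (3), the final cut has the direction of the jump, and its height $(q-p)/4+\varsigma/2$ lies between $0$ and $\varsigma$. It lies strictly between them unless $|q-p|=2$. By (14) a parent is a smooth function of its child, so the ancestors of this null set form a null set. Thus almost every node is *good*: all its chains end with a height strictly between $0$ and $\varsigma$.

*Return to the data.* By uniform convergence, each good node has a neighbourhood and a number $\delta>0$ with the following property, on $\mathcal A$ and for large $T$. From any grid node in the neighbourhood, BS reaches a node containing $[-\delta,\delta]$ and splits it within $\delta$ of $0$. This cut has the direction of the jump, and its height lies between $0$ and $\varsigma$, more than $3\delta$ from both. By (3), it belongs to the set $\mathcal S$ of Lemma 1, applied to $\varsigma y$ with $H=\delta|\kappa|/\lambda$.

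Apply Proposition 2 with $\varepsilon/3$, with $\mathcal K$ a small neighbourhood of $\tau$, and with $\ell_*=|\kappa|/\sigma$. We may decrease $\sigma$ so that, by (1), every node containing $x$ with length at least $\ell_*/8$ exceeds the threshold.

After rescaling, the nodes with $x$ in their closure and length in $[\ell_*/8,2\ell_*]$ form a fixed compact set. Finitely many of the neighbourhoods above cover all of it except a compact set of arbitrarily small area. Let $E_x$ be this exceptional set in the original units. Since $r/\ell_*\to0$, we can arrange that $C_3|E_x^+|/\ell_*^2\le\varepsilon/3$ for large $T$.

The runs covering $x$ have share $2\tau(1-\tau)+o(1)$. Apart from a share $2\varepsilon/3$, they return a point in one of finitely many sets given by Lemma 1. The union of these sets is $\mathcal S_i$. ∎

**Proof of Corollary 1.** By Theorem 2, some location within $o_p(T)$ of $\eta_i$ has share at least $\tau_i(1-\tau_i)/\#\mathcal S_i$, with probability tending to one. If $\pi_{thr}$ is small, these shares all exceed $2\pi_{thr}$ with limiting probability at least $1-\varepsilon$.

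Now apply Theorem 1 with $\mathcal K=[0,1]$ and the bound $\pi_{thr}/2$. With probability tending to one, every elected location lies within $A|\kappa_i|T=o(T)$ of some $\eta_i$. Post-processing keeps exactly one location from each of these $N$ groups. ∎

### S.6 Proofs of the lower bounds

**Proof of Theorem 3.** Shrink $\mathcal J$ to a compact interval in $(0,1)$ that contains no $\tau_i$ and on which, after a change of sign, $m'>0$. Let $W\subset\mathcal J$ be a window of length $Kr$, where $K$ is a large constant.

On $\mathcal A$, (1) shows that every node containing $W$ exceeds the threshold. It also shows that the cut of such a node has $w(\hat b)^2\ge c\ell$, and so is at least $r$ from both endpoints.

Call $b\in W$ a *support point* if, for some $\theta$, it minimises or maximises $\int_b^t(y-\theta)$ over the grid points of $[b-r,b+r]$. By (3), every run that covers $W$ returns a support point of $W$, namely its first cut inside $W$. These runs have share at least $c$. Hence, if $W$ has at most $n_0$ support points, one of them has share at least $c/n_0$. It remains to find many such windows for a fixed $n_0$.

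Let $\tilde W$ be $W$ enlarged by $r$ on each side, and let $t_0$ be a grid point of $W$. Put $\mu=4\max|m'|$. Let $h$ be $ar$ rounded to the grid, for a small constant $a<1/4$. Let $\mathbb Q$ be the law obtained by adding the sawtooth $\mu h(\frac12-\{(t-t_0)/h\})$ to the mean on $\tilde W$. Here $\{\cdot\}$ is the fractional part, taken in $(0,1]$.

The noise integrals over $\tilde W$ are $O_p(\sqrt{r/T})=o_p(h^2)$. Therefore, under $\mathbb Q$ and uniformly on $\tilde W$,

$$
h^{-2}\int_{t_0}^{t_0+hu}(y-f(t_0))=\Xi(u)+o_p(1),\qquad\Xi(u)=\tfrac\lambda2u^2+\tfrac\mu2\{u\}(1-\{u\}),
$$

where $\lambda=m'(t_0)\in[c,\mu/4]$.

The second difference of $\Xi$ with step one equals $\lambda>0$. So, with probability tending to one, no support point is a maximiser. Between the integers $\Xi''=\lambda-\mu<0$, so every minimiser is within $o_p(1)$ of an integer $j$. Comparison with $j\pm1$ shows that its rescaled height is within $\lambda/2+o_p(1)$ of $\lambda j$.

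The slope $\Xi'$ is at most $\lambda j-3\mu/8$ on $[j-\frac18,j)$ and at least $\lambda j+3\mu/8$ on $(j,j+\frac18]$. Lemma 1 therefore applies at each of the boundedly many teeth, with $\kappa=\mu h$, $H=h/8$ and $\delta=1/8$. We obtain $n_0$, independent of $T$ and $W$, such that the event $\mathcal E_W$ that $W$ has at most $n_0$ support points satisfies $\mathbb Q(\mathcal E_W)\ge1/2$ for large $T$.

The squares of the added means sum to at most $CKrTh^2\le CKa^2\log T$. By the Cauchy–Schwarz inequality,

$$
\mathbb P(\mathcal E_W)\ge\frac{\mathbb Q(\mathcal E_W)^2}{\mathbb E[(d\mathbb Q/d\mathbb P)^2]}\ge\tfrac14T^{-CKa^2}\ge\tfrac14T^{-1/20}
$$

for small $a$. The interval $\mathcal J$ contains $T^{1/3-o(1)}$ disjoint enlarged windows, and their events are independent. Since $\frac13-\frac1{20}>\frac14$, at least $T^{1/4}$ of these events occur with probability tending to one. ∎

**Proof of Corollary 2.** (i) Sufficiency follows from Theorem 1. Necessity follows from Theorem 3, applied along a subsequence on which $\pi_T/\sqrt{\log T}$ is bounded.

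(ii) If $\min_i|\kappa_i|/r\to\infty$, choose $\rho=(r\min_i|\kappa_i|)^{1/2}$ and use part (i) and Theorem 2. Conversely, (V1) forces $r=o(\rho)$. If $|\kappa_i|=O(r)$ along a subsequence, then $|\kappa_i|=o(\rho)$ along it. Theorem 1 then covers all locations near $\eta_i$, for every $\varepsilon$, and (V2) fails. ∎

**Proof of Theorem 4.** In the limit the jumps are at $1/2$ and $5/8$. On the node $(1/4,3/4]$, the function $\mathcal C_f$ is the sum of two non-negative terms, one from the drift and one from the jumps. The first has its unique maximum at $1/2$.

The second, multiplied by the concave function $w$, is linear between the jumps and vanishes at the endpoints. Its maximum is therefore attained at a jump. Its square is $9\kappa^2/32$ at $1/2$ and $25\kappa^2/96$ at $5/8$, so its maximum is also at $1/2$.

Hence $1/2$ is the unique $f$-cut. Its height $\frac12+\frac34\kappa$ lies strictly between the one-sided limits of $f$. In the same way, $5/8$ is the unique $f$-cut of $(1/2,3/4]$, and its height $\frac58+\frac32\kappa$ lies strictly between the one-sided limits there.

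Work on $\mathcal A$, and consider the runs with roots in a small fixed neighbourhood of $(1/4,3/4)$. By uniform convergence and (B1), each of them splits near $1/2$ and then splits the right child near $5/8$, with heights close to those above. By (3) and Lemma 1, the two cuts belong to sets $\mathcal S_1$ and $\mathcal S_2$ of size $O_p(1)$, within $O_p(1)$ grid steps of the jumps.

By the pigeonhole principle, a single node $(b_1,b_2]$ is reached by a share of at least $v_T=c/\{(1+\#\mathcal S_1)(1+\#\mathcal S_2)\}$. All these runs return the same locations inside it.

On this node the mean is linear except at $O_p(1)$ observations. These contribute $O_p(T^{-1/2})=o_p(r^{3/2})$ to any value of $\mathcal C_y$. By (1), with probability tending to one, every sub-node longer than $K\max(r,\rho)$ is split, for a large constant $K$. So each subinterval of $[17/32,19/32]$ of twice that length contains a location with share at least $v_T$. ∎

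## References

Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combinatorics, Probability and Computing* 20, 651–682.

Banerjee, M. and McKeague, I. W. (2007). Confidence sets for split points in decision trees. *Annals of Statistics* 35, 543–574.

Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O. (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Annals of Statistics* 37, 157–183.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Annals of Statistics* 30, 927–961.

Cho, H. and Kirch, C. (2021). Data segmentation algorithms: univariate mean change and beyond. arXiv:2012.12814.

Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *Annals of Statistics* 42, 2243–2281.

Fryzlewicz, P. (2026). LABS: extending the scope of binary segmentation via a look-ahead device. arXiv:2608.21122.

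Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields* 81, 79–109.

Ishwaran, H. (2015). The effect of splitting on random forests. *Machine Learning* 99, 75–118.

Korkas, K. K. (2020). Ensemble Binary Segmentation for irregularly spaced data with change-points. arXiv:2003.03649.

Li, H., Guo, Q. and Munk, A. (2019). Multiscale change-point segmentation: beyond step functions. *Electronic Journal of Statistics* 13, 3254–3296.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *Journal of the Royal Statistical Society B* 72, 417–473.

Müller, H.-G. (1992). Change-points in nonparametric regression analysis. *Annals of Statistics* 20, 737–761.

Prabashwara, A., Menéndez, P., Hodgkinson, L. and Lee, S. (2026). SCAN: sequentially detecting change-points via adaptive nonparametric inference. arXiv:2608.28110.

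Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Annals of Statistics* 43, 1716–1741.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* 82, 323–339.

Spokoiny, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Annals of Statistics* 26, 1356–1378.

Venkatraman, E. S. (1992). *Consistency results in multiple change-point problems.* PhD thesis, Stanford University.

Vostrikova, L. Yu. (1981). Detecting "disorder" in multidimensional random processes. *Soviet Mathematics Doklady* 24, 55–59.
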